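\documentclass{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem*{defn}{Definition}{\bfseries}{\rmfamily}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Two quadratic equational constraints can force doubly exponential degree in cylindrical algebraic decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Two quadratic ECs can force doubly exponential degree in CAD}
\institute{}
\maketitle

\begin{abstract}
Equational constraints (ECs) lower the cost of cylindrical algebraic decomposition (CAD). England and Davenport sketched how, with $\ell$ ECs in $n$ variables, the double exponent of the polynomial degree might fall from $n$ to $n-\ell$. One may hope for more when the input is just a few equations of low degree, or from factorisation, or from a good variable ordering.

We show that in the worst case these gain at most an additive constant. Consider conjunctions of $\ell\le n-18$ equations with prescribed total degrees, each at least $2$, whose product is $B\ge3$. For a non-empty open set of such systems every truth-invariant CAD, in every ordering, has at least $B^{2^{n-\ell-18}}$ point cells on the first axis. For a dense set of rational systems in that open set, this many points are roots of one irreducible polynomial. Conversely, $B^{2^{n-\ell+3}}$ cells suffice for systems in Noether position. Thus two quadrics, or one cubic, already attain the double exponent $n-O(1)$, while a single quadric never needs more than $5^n$ cells.
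\end{abstract}

\section{Introduction}
\label{SEC-Intro}

A \emph{cylindrical algebraic decomposition} (CAD) partitions $\R^n$ into semi-algebraic cells, stacked over the cells of a CAD of $\R^{n-1}$ according to an ordering of the variables \cite{ACM84}. It is \emph{truth-invariant} for a formula if the solution set is a union of cells. Such a CAD allows for quantifier elimination (QE).

For $m$ polynomials of degree $d$ the classical algorithms produce $(2md)^{O(2^n)}$ cells. Two quantities grow doubly exponentially during projection: the number of polynomials and their degree. Savings are possible when the formula implies polynomial equations, known as \emph{equational constraints} (ECs) \cite{McCallum2001}. With $\ell$ suitable ECs the double exponent of $m$ drops to $n-\ell$ \cite{EBD15}. England and Davenport \cite{ED16} sought the same for $d$. They used the factorisation of iterated resultants \cite{BM09}, together with Gr\"obner bases, to sketch a bound whose term in $d$ is
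\begin{equation}
\label{eq:ED}
d^{\,O(\ell^2 2^{n-\ell})}.
\end{equation}
That analysis is developed in \cite{EBD20}, while \cite{DEMU} points out that discriminants remain a source of degree growth. Further advances in projection include \cite{DNSU23,DEM26,MBM}.

The strongest lower bounds we know of in the literature are those of Davenport and Heintz \cite{DH88} and Brown and Davenport \cite{BD07}, with double exponents $n/5+O(1)$ and $n/3+O(1)$ respectively (see \cite[Section 5]{DE15}). The second paper also has an example which is doubly exponential in every ordering. These results say little about (\ref{eq:ED}). The nested formulae behind the two bounds have a number of atoms growing with $n$, and most of their ECs are imprimitive, which the EC theory excludes \cite[Section 4]{DE16}. Sums of squares will fold such a formula into one quartic equation, but this needs extra variables and gives a highly singular input. For a fixed number of quadratic equations there is even cause for optimism, since their satisfiability is decidable in polynomial time \cite{Barvinok93,GP05}.

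The present paper settles, up to an additive constant, the double exponent for inputs which consist of ECs alone. Take $\ell\le n-18$ equations of total degrees $d_i\ge2$ in Noether position, and let $B=d_1\cdots d_\ell$. If $B\ge3$ then the worst case size of a smallest truth-invariant CAD lies between
\begin{equation}
\label{eq:Main}
B^{2^{n-\ell-18}}\qquad\mbox{and}\qquad B^{2^{n-\ell+3}}.
\end{equation}
The only case left out is a single quadric, where $5^n$ cells suffice. The upper bounds need only standard tools. Our main result is the lower bound (Theorem \ref{thm:Lower}), which has four further features.
\begin{itemize}
\item It holds for the smallest degrees. Two quadrics can require $2^{2^{n-17}}$ cells, and one cubic $2^{2^{n-18}}$.
\item It holds on a non-empty open set of coefficients, so no algebraic genericity assumption avoids it.
\item It holds for all $n!$ variable orderings of the same input.
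\item It concerns degree as well as size. For a dense set of rational inputs in the open set, the points counted are conjugate over $\Q$. Hence no factorisation or preconditioning can remove the doubly exponential degree.
\end{itemize}
In particular the double exponent in (\ref{eq:ED}) is optimal up to an additive constant, even for $m=\ell=d=2$, and the factor $\ell^2$ cannot be replaced by $o(\ell)$. Like (\ref{eq:ED}), these bounds take no account of the size of the coefficients.

In Section \ref{SEC-Must} we identify some boundaries which no CAD can omit. In Section \ref{SEC-Force} we use them to force degree growth, and in Section \ref{SEC-Example} we follow the construction for two quadrics. Section \ref{SEC-Complexity} derives (\ref{eq:Main}) and shows that every QE problem reduces to one on two quadratic ECs. Section \ref{SEC-Discussion} lists what remains open.

\section{What a truth-invariant CAD must contain}
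\label{SEC-Must}

\subsection{Terminology}

Unless stated otherwise the ordering is $x_1\prec\dots\prec x_n$. A CAD of $\R^i$ is obtained from one of $\R^{i-1}$ by choosing, over each cell, finitely many continuous semi-algebraic functions with disjoint graphs. These graphs (\emph{sections}) and the regions into which they divide the cylinder (\emph{sectors}) are the new cells. We assume nothing about how the CAD was computed. We write $W_i$ for the union of the cells of dimension less than $i$ in the induced CAD of $\R^i$. So $W_1$ is the set of point cells on the first axis, and over an open cell of $\R^{i-1}$ the set $W_i$ is the union of the sections.

Fix $d_1\ge\dots\ge d_\ell\ge2$, and put $B=d_1\cdots d_\ell$ and $k=n-\ell$. Let $\mathcal S$ be the vector space of systems $F=(f_1,\dots,f_\ell)$ of real polynomials in which $f_i$ has total degree at most $d_i$. Let $V(F)\subseteq\R^n$ be the set of common zeros. A \emph{CAD for $F$} is one in which $V(F)$ is a union of cells.

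\begin{defn}
A system $F$ is \emph{admissible} (in Noether position) if the degree $d_i$ homogeneous parts of the $f_i$ have no common non-trivial complex zero with $x_1=\dots=x_k=0$.
\end{defn}

The inadmissible systems form a hypersurface in $\mathcal S$. An admissible system has $B$ complex solutions, counted with multiplicity, for each value of $(x_1,\dots,x_k)$. So it meets the requirement of \cite{ED16} that the ECs determine the last $\ell$ variables. In any CAD for such a system the projection of $V(F)$ to $\R^{k+1}$ is a union of cells of dimension at most $k$. Hence
\begin{equation}
\label{eq:Start}
\mbox{the projection of $V(F)$ to $\R^{k+1}$ lies in $W_{k+1}$.}
\end{equation}

\subsection{Crossings and folds}

\begin{defn}
An analytic function $g$ on an open set $U\subseteq\R^i$ \emph{changes sign} at a point if it takes both signs in every neighbourhood of that point. A CAD \emph{respects} $g$ on $U$ if all such points lie in $W_i$.
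\end{defn}

If $U$ is connected and $g$ changes sign nowhere, then $g\ge0$ or $g\le0$ throughout $U$. For unless $g$ is identically zero, the closures in $U$ of $\{g>0\}$ and $\{g<0\}$ are disjoint and cover $U$.

The two cases of the next lemma are the unavoidable parts of a resultant and of a discriminant.

\begin{lemma}
\label{lem:Cross}
Let a CAD respect $g$ on $U\subseteq\R^i$, with $i\ge2$. Let $a$ be analytic on an open set $U'\subseteq\R^{i-1}$, with graph in $U$. Suppose that either
\begin{enumerate}
\item[(a)] the graph of $a$ lies in $W_i$; or
\item[(b)] $\partial g/\partial x_i=0$ and $\partial^2g/\partial x_i^2\neq0$ on the graph of $a$.
\end{enumerate}
Then the CAD respects $h(x)=g(x,a(x))$ on $U'$.
\end{lemma}

\begin{proof}
Suppose $h$ changes sign at a point $p$ of an open cell $C$, so that $h(p)=0$. The sections over $C$ are continuous and disjoint. So there are a ball $\Omega\subseteq C\cap U'$ about $p$ and an open interval $J\supseteq a(\Omega)$ such that $\Omega\times J$ lies in $U$ and meets at most one section. Both may be taken arbitrarily small.

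In case (a) that section is the graph of $a$ over $\Omega$. The part of $\Omega\times J$ above it is connected and misses $W_i$. There $g\ge0$ or $g\le0$, and by continuity the same is true of $h$ on $\Omega$, a contradiction.

In case (b) we may assume $\partial^2g/\partial x_i^2>0$ on $\Omega\times J$. Take $b^-<a(p)<b^+$ in $J$, so that $g(p,b^\pm)>0$. For a point $p'$ close to $p$ with $h(p')<0$, the function $g(p',\cdot)$ has signs $+,-,+$ at $b^-,a(p'),b^+$. So $g$ changes sign at two points of $\{p'\}\times J$. Both lie in $W_i$, again a contradiction. \qed
\end{proof}

The \emph{trailing minors} of a square matrix are the determinants of its lower right square blocks, including the whole matrix.

\begin{lemma}
\label{lem:Morse}
Write the points of $\R^{i+j}$ as $(x,v)$ with $x\in\R^i$, $i\ge1$. Let a CAD respect $g$ near $(x^0,v^0)$. Suppose that at this point $\partial g/\partial v=0$ and the Hessian in $v$ has non-zero trailing minors. Let $v(x)$ be the nearby critical point of $g(x,\cdot)$. Then the CAD respects the critical value $g(x,v(x))$ near $x^0$.
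\end{lemma}

\begin{proof}
Solve $\partial g/\partial v_j=0$ for $v_j$ and apply Lemma \ref{lem:Cross}(b). The resulting function has the same critical value in $v_1,\dots,v_{j-1}$. Its Hessian is a Schur complement, whose trailing minors are trailing minors of the original divided by $\partial^2g/\partial v_j^2$. The claim follows by induction on $j$. \qed
\end{proof}

\subsection{Working with a small parameter}
\label{SUBSEC-Series}

Our examples are families $F_{\eps,u}\in\mathcal S$ with coefficients in $\Q[\eps,u]$. Here $\eps$ is small and $u$ is a list of parameters, later used to perturb the system.

For a list of variables $x$ let $\mathcal A[x]$ be the ring of power series in $\eps$, with coefficients in $\Q[u,x]$, which on each bounded set of complex $(u,x)$ converge uniformly for small enough $|\eps|$. These series are closed under differentiation, substitution for the variables $x$, and exact division by $\eps$. Hensel's lemma and the holomorphic implicit function theorem give the following.
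\begin{enumerate}
\item[(H)] Let $H(v)=0$ be a square system over $\mathcal A[x,v]$. Suppose $v^0$ is a vector over $\Q[x]$ with $H(v^0)\equiv0 \bmod \eps^N$, $N\ge1$, at which the Jacobian determinant is a non-zero constant modulo $\eps$. Then there is a unique solution $v\equiv v^0\bmod\eps^N$ over $\mathcal A[x]$.
\end{enumerate}
The same is true with $\Q$ replaced by a real number field.

Fix $r\ge5$ and name the lowest $r+1$ variables in their order of elimination:
\[
y_0\succ y_1\succ\dots\succ y_r=x_1 .
\]
At \emph{stage $t$} the remaining variables are $y_t,\dots,y_r$. Put $N_t=2^{r-t}$.

\begin{defn}
A series $g\in\mathcal A[y_t,\dots,y_r]$ is \emph{forced} at stage $t$ if for each $R>0$ there is $\delta>0$ with this property: whenever $0<\eps<\delta$, $u$ is real with $\|u\|<1$, and $F_{\eps,u}$ is admissible, every CAD for $F_{\eps,u}$ respects $g$ on $(-R,R)^{r+1-t}$.

A polynomial in $\Q[\eps,y_t,\dots,y_r]$ is \emph{available} at stage $t$ if it is congruent modulo $\eps^{N_t}$ to a series forced at stage $t$.
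\end{defn}

Neither notion is affected by replacing $g$ with $-g$.

\begin{lemma}
\label{lem:Subs}
Let $t<r$ and $a\in\Q[y_{t+1},\dots,y_r]$. If $g$ and $y_t-a$ are available at stage $t$, then $g|_{y_t=a}$ is available at stage $t+1$. If $g|_{y_t=a}=\eps^{N_{t+1}}h$ for a polynomial $h$, then so is $h$.
\end{lemma}

\begin{proof}
Take forced series $\tilde g\equiv g$ and $\tilde b\equiv y_t-a$ modulo $\eps^{N_t}$. By (H), $\tilde b$ has a root $y_t=\tilde a$ with $\tilde a\equiv a\bmod\eps^{N_t}$. Given $R$, for small $\eps$ the graph of $\tilde a$ over $(-R,R)^{r-t}$ lies in a fixed larger cube, and $\partial\tilde b/\partial y_t\neq0$ on it. So $\tilde b$ changes sign at each point of the graph, and Lemma \ref{lem:Cross}(a) shows that $\tilde g|_{y_t=\tilde a}$ is forced at stage $t+1$. This series is congruent to $g|_{y_t=a}$ modulo $\eps^{N_t}$. For the second claim divide it by $\eps^{N_{t+1}}>0$ and use $N_t=2N_{t+1}$. \qed
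\end{proof}

\section{Forcing degree growth}
\label{SEC-Force}

As in \cite{Heintz83,DH88,BD07}, the growth comes from repeatedly composing a function with itself. Those constructions spend several variables and several new atoms on each doubling. We can afford one variable and no new atoms. So we keep a relation between every two of a set of active variables and compose through the variable being eliminated, as in the Floyd--Warshall algorithm. The linear equations which activate new variables are stored in two quadrics.

\subsection{Storing linear polynomials in quadrics}

Let $T_j$ be the monic integer Chebyshev polynomial with $T_j(2\cos\theta)=2\cos j\theta$, so that $T_i\circ T_j=T_{ij}$. (These play the part of the tent map in \cite{BD07}.) Fix an integer $e\ge2$ and write $T^{[j]}=T_{e^j}$. In particular $T^{[0]}$ is the identity.

For $\sigma\in\{0,1\}$ define the \emph{link} $l_t^\sigma$ to be $y_t-y_{2t+\sigma}$ if $2t+\sigma\le r$, and $0$ otherwise. Define polynomials of degree at most $2$ in $y$ by
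\begin{equation}
\label{eq:Tape}
Q_r^\sigma=0,\qquad Q_t^\sigma=2y_t\,l_{t+1}^\sigma+\eps^{N_{t+1}}Q_{t+1}^\sigma\quad(2\le t<r).
\end{equation}
Setting $y_t=\frac12$ in $Q^\sigma_t$ reads off the next link, while setting $y_t=0$ passes on the rest. The process starts from eleven polynomials:
\begin{align*}
G_1&=Q_2^0,\qquad G_2=y_1-T_e(y_0)+\eps^{N_2}Q_2^1,\\
(G_3,\dots,G_6)&=(y_0,\ y_0-\tfrac12,\ y_0-y_2,\ y_0-y_3),\\
(G_7,\dots,G_{11})&=(y_1-T_e(0),\ y_1-y_2,\ y_1-y_3,\ y_2-y_4,\ y_2-y_5).
\end{align*}

\subsection{Iterated composition}

The \emph{active} indices at stage $t\ge2$ are $I_t=\{t,\dots,\min(2t-1,r)\}$. We give them weights, starting from $h_2(2)=1$ and $h_2(3)=0$, by
\[
h_{t+1}(a)=h_t(a)+h_t(t)\quad(t<a<2t),\qquad h_{t+1}(2t)=h_{t+1}(2t+1)=0.
\]
Put $p_t=h_t(t)$ and $D=e^{p_r}$.

\begin{lemma}
\label{lem:Compose}
If $G_1,\dots,G_{11}$ are available at stage $0$ then $T_D(y_r)-\frac12$ is available at stage $r$.
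\end{lemma}

\begin{proof}
We show that the following are available at stage $t$, for $2\le t\le r$:
\begin{enumerate}
\item[(i)] $Q_t^\sigma$ and $l_t^\sigma$, for $\sigma=0,1$;
\item[(ii)] $y_a$ and $y_a-\frac12$, for $a\in I_t$;
\item[(iii)] $y_a-T^{[h_t(a)+h_t(b)]}(y_b)$, for distinct $a,b\in I_t$.
\end{enumerate}
Each substitution below is an application of Lemma \ref{lem:Subs}.

Substituting $y_0=0$ carries $G_1$ and $G_7,\dots,G_{11}$ to stage $1$. Substituting $y_0=y_2$ and $y_0=y_3$ in $G_3$ and $G_4$ gives $y_a$ and $y_a-\frac12$ for $a=2,3$. Substituting $y_0=c$ in $G_2$, for $c=0,y_2,y_3$, gives the three polynomials
\[
y_1-T_e(c)+\eps^{N_2}Q_2^1 .
\]
In these we substitute $y_1=T_e(0)$, $y_1=y_3$ and $y_1=y_2$ respectively. This makes $Q_2^1$, $y_3-T_e(y_2)$ and $y_2-T_e(y_3)$ available at stage $2$. The other polynomials required for $t=2$ are available at stage $1$ and do not involve $y_1$, so substituting $y_1=y_2$ carries them to stage $2$.

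Now assume (i)--(iii) at a stage $t<r$. By (ii) we may substitute $y_t=0$ and $y_t=\frac12$. Doing so in (\ref{eq:Tape}) gives (i) at stage $t+1$. Doing so in the polynomials (ii) and in the links gives (ii) at stage $t+1$. For each $a\in I_{t+1}$ both
\begin{equation}
\label{eq:Pair}
y_a-T^{[h_{t+1}(a)]}(y_t)\qquad\mbox{and}\qquad y_t-T^{[h_{t+1}(a)]}(y_a)
\end{equation}
are available at stage $t$. This is (iii) if $a\in I_t$, and otherwise both are a link up to sign. So we may substitute $y_t=T^{[h_{t+1}(b)]}(y_b)$ in the first polynomial of (\ref{eq:Pair}), which gives (iii) at stage $t+1$.

Finally, take $t=r-1$ and $a=r$ in the second polynomial of (\ref{eq:Pair}), and substitute $y_{r-1}=\frac12$. \qed
\end{proof}

\subsection{How large is the degree}

Unwinding the definition of the weights gives $p_2=1$ and $p_t=\sum_{t/2<s<t}p_s$ for $t\ge3$. The values $1,1,1,2,3,6,11,22,42,\dots$ form the \emph{Narayana--Zidek--Capell sequence}\footnote{Sequence A002083 in the On-Line Encyclopedia of Integer Sequences.}. For $s\ge2$ we have
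\[
p_{2s}=2p_{2s-1}-p_s,\qquad p_{2s+1}=2p_{2s}.
\]
So $\rho_t=p_t/2^t$ is non-increasing for $t\ge3$, with $\rho_3=\frac18$ and $\rho_5=\frac1{16}$. It falls only at $t=2s$, and then by $\rho_s2^{-s}$. Hence $\rho_t\ge\frac1{16}-\frac18\sum_{s\ge3}2^{-s}=\frac1{32}$, and
\begin{equation}
\label{eq:Growth}
D\ge e^{2^{r-5}}.
\end{equation}

\subsection{The equational constraints}
\label{SUBSEC-ECs}

It remains to obtain all eleven $G_j$ from the ECs. We follow the classical method of perturbing the nodes of a real variety independently, as Brusotti did for plane curves. Each node will supply one $G_j$.

Let $\mu_1,\dots,\mu_{12}$ be barycentric coordinates on $\R^{11}$, so $\sum\mu_j=1$, and let $\omega_j$ be the vertex with $\mu_j=1$. For $1\le j\le6$ put $\lambda_j=\lambda_{j+6}=j-1$. With $\eta=\eps^{N_0}$ define
\begin{align}
A_1&=\sum_{j=1}^6\mu_j\mu_{j+6}, & \phi_1&=A_1+\eta^3(G_1-G_2),\label{eq:Phi1}\\
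A_2&=\sum_{j=1}^6\lambda_j\mu_j\mu_{j+6}, & \phi_2&=A_2+\eta^3G_1+\eta^2\sum_{j=3}^{11}\mu_jG_j.\label{eq:Phi2}
\end{align}
Let $\lambda$ be a further variable and $L_0=A_2-\lambda A_1$. For $j\le6$ use $\lambda-\lambda_j$ and the $\mu_i$ with $i\ne j$ as coordinates at $(\omega_j,\lambda_j)$. The terms of $L_0$ of degree at most $2$ are then
\begin{equation}
\label{eq:Hess}
-(\lambda-\lambda_j)\mu_{j+6}+\sum_{i\le6,\ i\neq j}(\lambda_i-\lambda_j)\mu_i\mu_{i+6}.
\end{equation}
So $(\omega_j,\lambda_j)$ is a non-degenerate critical point of $L_0$, with value $0$. Also $dA_1=d\mu_{j+6}$ at $\omega_j$, and by (\ref{eq:Hess}) the Hessian of $A_2-\lambda_jA_1$ is non-degenerate on $\ker dA_1(\omega_j)$. The case $j>6$ is symmetric.

\paragraph{Two or more ECs.} For $\ell\ge2$ put $e=B/d_2$ and $r=k-10$. Above $y_0$ we place affine coordinates $w_1\prec\dots\prec w_{11}$ on $\R^{11}$, and above those, variables $z_3,\dots,z_\ell$. This makes $r+10+\ell=n$ variables. Writing $z_2$ for $y_0$, the system $F_\eps$ consists of
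\begin{itemize}
\item $f_1=\phi_1$, but with the term $T_e(y_0)$ of $G_2$ replaced by $T_{d_1}(z_\ell)$;
\item $f_2=\phi_2$;
\item $f_i=z_i-T_{d_i}(z_{i-1})$ for $3\le i\le\ell$.
\end{itemize}
Let $E_s$ be the span of the last $s$ coordinate directions of $w$. We choose $w$ so that, for every $j$, $\partial A_1/\partial w_{11}\ne0$ at $\omega_j$, and the Hessian of $A_2-\lambda_jA_1$ is non-degenerate on $E_s\cap\ker dA_1(\omega_j)$ for $2\le s\le11$. For each $j$ this condition is Zariski open. It is also satisfiable: take a vector outside the kernel followed by an orthogonal basis of the kernel. So one rational choice serves for all $j$.

\paragraph{One EC.} For $\ell=1$ and $d_1\ge3$ put $e=d_1-1$ and $r=k-12$. The system $F_\eps$ is the single polynomial $\phi_2-\lambda\phi_1$. Above $y_0$ we place twelve rational affine coordinates on the $(\mu,\lambda)$-space, making $r+13=n$ variables. As before, we can choose them so that the Hessians of $L_0$ at all the $(\omega_j,\lambda_j)$ have non-zero trailing minors.

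\medskip
In both cases $F_\eps\in\mathcal S$. Let $u$ be the general element of $\mathcal S$, identified with its list of coefficients, and set
\[
F_{\eps,u}=F_\eps+\eta^4u.
\]

\begin{lemma}
\label{lem:Boot}
For this family, $G_1,\dots,G_{11}$ are available at stage $0$.
\end{lemma}

\begin{proof}
If $\ell\ge2$, use (H) to solve the last $\ell-2$ equations of $F_{\eps,u}$ for $z_3,\dots,z_\ell$ over $\mathcal A[y,w]$. The solution has $z_i\equiv T_{d_3\cdots d_i}(y_0)\bmod\eta^4$. Substituting it in the first two polynomials gives series $\tilde\phi_1\equiv\phi_1$ and $\tilde\phi_2\equiv\phi_2$ modulo $\eta^4$, and we put $L=\tilde\phi_2-\lambda\tilde\phi_1$. If $\ell=1$, let $L$ be the polynomial $F_{\eps,u}$.

In either case $L\equiv\phi_2-\lambda\phi_1\bmod\eta^4$ and $L\equiv L_0\bmod\eta^2$. By (H), $L$ has a critical point in $(\mu,\lambda)$ over $\mathcal A[y]$ which is congruent to $(\omega_j,\lambda_j)$ modulo $\eta^2$. By Taylor's formula the critical value $c_j\in\mathcal A[y]$ is congruent to $L(\omega_j,\lambda_j)$ modulo $\eta^4$. Since $\lambda_1=0$ and $\lambda_2=1$, this gives
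\[
c_j\equiv\eta^3G_j \bmod\eta^4\quad(j=1,2),\qquad c_j\equiv\eta^2G_j\bmod\eta^3\quad(3\le j\le11).
\]
After division by $\eta^3$ or $\eta^2$ we have $G_j$ modulo $\eta=\eps^{N_0}$. So it suffices to show that each $c_j$ is forced.

Fix $R$, and consider a CAD for an admissible $F_{\eps,u}$. At $\eps=0$ the non-vanishing conditions imposed on the coordinates do not depend on $y$ or $u$. So for small $\eps$ they hold at the perturbed critical points, uniformly for $y\in(-R,R)^{r+1}$ and $\|u\|<1$.

If $\ell=1$ then the CAD respects $L$ by (\ref{eq:Start}). By Lemma \ref{lem:Morse} it respects $c_j$ near each such $y$.

If $\ell\ge2$ then $\tilde\phi_1$ vanishes at the critical point, and near it we can solve $\tilde\phi_1=0$ for $w_{11}$. Substituting in $\tilde\phi_2$ gives an analytic function $g(y,w_1,\dots,w_{10})$ on an open subset of $\R^{k+1}$. Each zero of $g$ extends to a point of $V(F_{\eps,u})$, so the CAD respects $g$ by (\ref{eq:Start}). By the Lagrange multiplier rule $g$ has a critical point in $w_1,\dots,w_{10}$ with value $c_j$. Its Hessian there is the Hessian of $L$ in $w$, restricted to the tangent space of $\tilde\phi_1=0$. The trailing minors are those of the restrictions to the intersections of this tangent space with $E_2,\dots,E_{11}$, and so are non-zero. Lemma \ref{lem:Morse} applies again. \qed
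\end{proof}

\section{Worked Example}
\label{SEC-Example}

Take two quadrics in $n=20$ variables, so that $r=8$, $e=2$, $T_2(y)=y^2-2$ and $\eta=\eps^{256}$. The ECs are small perturbations of $\phi_1$ and $\phi_2$ in (\ref{eq:Phi1}) and (\ref{eq:Phi2}), with
\begin{align*}
G_1&=2y_2(y_3-y_6)+2\eps^{32}y_3(y_4-y_8),\\
G_2&=y_1-y_0^2+2+2\eps^{64}y_2(y_3-y_7).
\end{align*}
The first eleven projections remove $w$ and make the $G_j$ available. Two more give the relations $y_2=y_3^2-2$ and $y_3=y_2^2-2$. Table \ref{tab:Ex} shows the rest.

\begin{table}[ht]
\caption{The stages of Lemma \ref{lem:Compose} for two quadrics in 20 variables.}
\label{tab:Ex}
\begin{center}
\begin{tabular}{c@{\quad}c@{\quad}c@{\quad}c@{\quad}c}
\textbf{Stage}&\textbf{Active}&\textbf{Weights}&\textbf{Links}&\textbf{Maximum Degree}\\
\hline
2&$2,3$&$1,0$&$y_2-y_4,\ y_2-y_5$&$2$\\
3&$3,4,5$&$1,0,0$&$y_3-y_6,\ y_3-y_7$&$2$\\
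4&$4,5,6,7$&$1,1,0,0$&$y_4-y_8$&$2^2$\\
5&$5,6,7,8$&$2,1,1,0$&&$2^3$\\
6&$6,7,8$&$3,3,2$&&$2^6$\\
7&$7,8$&$6,5$&&$2^{11}$\\
8&$8$&$11$&&$2^{11}$
\end{tabular}
\end{center}
\end{table}

For instance, at stage $6$ we have $y_7=T_{64}(y_6)$ and $y_6=T_{32}(y_8)$, which compose to $y_7=T_{2048}(y_8)$. This curve crosses $y_7=\frac12$ at $2048$ points, and any CAD must have a point cell close to the projection of each. With $n=22$ the same construction gives $2^{p_{10}}=2^{42}$ points.

\section{The effect on complexity}
\label{SEC-Complexity}

\subsection{The lower bound}

\begin{theorem}
\label{thm:Lower}
Let $d_1\ge\dots\ge d_\ell\ge2$ have product $B\ge3$, and let $k=n-\ell\ge18$. There are an integer $D\ge B^{2^{k-18}}$, a non-empty open set $\mathcal U\subseteq\mathcal S$, and a dense subset $\mathcal U_0\subseteq\mathcal U$ of rational systems, such that the following hold in each of the $n!$ variable orderings.
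\begin{enumerate}
\item[(a)] Each $F\in\mathcal U$ is admissible, and there are $D$ points of the first axis which are point cells in every CAD for $F$.
\item[(b)] If $F\in\mathcal U_0$ these $D$ points are roots of one irreducible polynomial over $\Q$.
\end{enumerate}
For two quadrics $D\ge2^{2^{n-17}}$, and for one cubic $D\ge2^{2^{n-18}}$.
\end{theorem}

\begin{proof}
We use the family of Section \ref{SUBSEC-ECs} and $D=e^{p_r}$. In both of its cases $e\ge\sqrt B$ and $r\ge k-12$. For two quadrics $(e,r)=(2,n-12)$, and for one cubic $(e,r)=(2,n-13)$. The bounds on $D$ follow from (\ref{eq:Growth}).

\emph{The standard ordering.} The polynomial $2T_D-1$ has $D$ simple roots $\theta_1,\dots,\theta_D$ in $(-2,2)$. It is irreducible, since its reversal satisfies Eisenstein's criterion at $2$. By Lemmas \ref{lem:Compose} and \ref{lem:Boot} there is a forced series $g\equiv T_D(x_1)-\frac12\bmod\eps$. Let $K=\Q(\theta_1,\dots,\theta_D)$. By (H), $g$ has unique convergent roots $\xi_j\in K[u][[\eps]]$ with $\xi_j\equiv\theta_j \bmod \eps$. As $g$ has rational coefficients, the Galois group of $K$ permutes the $\xi_j$ transitively. For small $\eps>0$ and $\|u\|<1$ their values are distinct simple real zeros of $g$. So if $F_{\eps,u}$ is admissible they are point cells in every CAD for it.

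\emph{Conjugacy.} Take one CAD of $\mathcal S\times\R^n$, defined over $\Q$, which is sign-invariant for the polynomials of the general system and has the coefficients as its lowest variables. Its cells of less than full dimension in $\mathcal S\times\R$ lie in the zero set of some non-zero rational polynomial $P(F,x_1)$. Its fibre over any $F$ is a CAD for $F$. Hence $P(F_{\eps,u},\xi_1)$ vanishes on a non-empty open set of real $(\eps,u)$, and so is zero as a series.

Since $K[u][[\eps]]$ is a domain, we may replace $P$ by one of its irreducible factors over $\Q$. The Galois action then gives $P(F_{\eps,u},\xi_j)=0$ for all $j$. Fix a small $\eps>0$, and let $\mathcal U'$ be the set of admissible $F_{\eps,u}$ with $\|u\|<1$. This is a non-empty open subset of $\mathcal S$. For each $F\in\mathcal U'$ there are $D$ distinct zeros of $P(F,\cdot)$ which are point cells in every CAD for $F$. Also $P$ involves $x_1$, as otherwise it would vanish on $\mathcal U'$.

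\emph{All orderings.} Let $\gamma(\tau)=(\tau^{n-1},\dots,\tau,1)^{\rm T}$. Take distinct rationals $\tau_1,\dots,\tau_n$ and let $M$ have columns $\gamma(\tau_1),\dots,\gamma(\tau_n)$. Fix $F\in\mathcal U'$ and consider $F\circ M$. Reordering its variables by a permutation $\pi$ gives $F\circ M_\pi$, where $M_\pi$ has columns $\gamma(\tau_{\pi(j)})$.

Replace column $j$ by the divided difference $\gamma[\tau_{\pi(j)},\dots,\tau_{\pi(n)}]$. The result is $M_\pi Z_\pi$, with $Z_\pi$ rational, invertible and lower triangular. As the $\tau_i$ tend to $0$ this column tends to $\gamma^{(n-j)}(0)/(n-j)!$, the $j$th unit vector. So for small $\tau_i$ we have $F\circ M_\pi Z_\pi\in\mathcal U'$ for every $\pi$.

Let $\Lambda_\pi$ be the rational linear automorphism of $\mathcal S$ which reorders the variables by $\pi$ and then composes with $Z_\pi$. The open set $\mathcal U=\bigcap_\pi\Lambda_\pi^{-1}(\mathcal U')$ contains $F\circ M$. The substitution $Z_\pi$ is triangular, so it preserves admissibility, maps CADs to CADs, and scales the first axis by a non-zero rational. This proves (a).

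For (b) we use Hilbert's irreducibility theorem in the following form \cite[Chapter 9]{Lang83}: given finitely many irreducible polynomials in $\Q[c_1,\dots,c_N,x]$ of positive degree in $x$, the rational points $c$ at which they all stay irreducible are dense in $\R^N$. Apply it to the polynomials $P(\Lambda_\pi F,x_1)$, with $F$ variable, and let $\mathcal U_0$ be the set of such points in $\mathcal U$. \qed
\end{proof}

We may remove any proper algebraic subset from $\mathcal U$. So the examples can be taken to be smooth complete intersections of absolutely irreducible hypersurfaces. By (b), an algorithm which describes the first axis by roots of rational polynomials must produce an irreducible factor of degree at least $D$.

With all $d_i=d$ the bound is $d^{\,\ell2^{n-\ell-18}}$. Total degree $d$ implies degree at most $d$ in each variable, which is the measure used in (\ref{eq:ED}). That bound is summarised in \cite[Section 3.3]{DE16} as $(\ell d)^{O(2^{n-\ell})}(2m)^{O(2^{n-\ell})}$. Taking $d=2$ and $m=\ell$ shows that the constants in this form cannot be independent of $\ell$.

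\subsection{Upper bounds}

The next result shows that the order of the exponent in Theorem \ref{thm:Lower}, and its hypothesis $B\ge3$, are both sharp.

\begin{theorem}
\label{thm:Upper}
\begin{enumerate}
\item[(a)] If $k\ge1$, every admissible $F\in\mathcal S$ has a CAD with at most $B^{2^{k+3}}$ cells. For rational $F$ the algebraic degrees of its point cells on the first axis obey the same bound.
\item[(b)] Every single polynomial of total degree $2$ has a CAD with at most $5^n$ cells, in any ordering.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $x=(x_1,\dots,x_k)$. For $j>k$ let $R_j(x,X)$ be the multivariate resultant of $f_1,\dots,f_\ell,X-x_j$ with respect to $x_{k+1},\dots,x_n$. By Poisson's formula it is a non-zero constant times $\prod(X-\zeta_j)$, taken over the $B$ solutions $\zeta$ above $x$. By admissibility these solutions vary continuously as a multiset and are $O(1+\|x\|)$. The principal subresultant coefficients of $R_j$ and $\partial R_j/\partial X$ are forms of degree less than $B^2$ in the roots, so they have degree less than $B^2$ in $x$. The degrees of the non-zero ones, over all $j$, sum to at most $\ell B^3\le B^4/2$.

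Build a sign-invariant CAD of $\R^k$ for them by Lazard's method, which is valid for all input \cite{MPP19}. It projects with the contents, and with the leading and trailing coefficients, discriminants and resultants of the irreducible factors. If the total degrees at level $i$ sum to $\Delta_i$, then each stack there has at most $\Delta_i$ sections, and $\Delta_{i-1}\le2\Delta_i^2$. So $2\Delta_i\le B^{4\cdot2^{k-i}}$. This gives the degree bound, and at most $\prod_i(2\Delta_i+1)\le B^{5(2^k-1)}$ cells in $\R^k$.

On each such cell $C$ the number of distinct complex roots of $R_j$ is constant. So these roots are continuous functions which never meet, each real everywhere or nowhere. The solutions lie on the grid formed by the roots, and by continuity a grid point is a solution everywhere on $C$ or nowhere. Thus over $C$ the set $V(F)$ consists of at most $B$ graphs, whose $j$th coordinates are pairwise identical or nowhere equal. Use the projections of these graphs as the only sections in the last $\ell$ lifts. Each lift adds at most $2B$ cells over $C$, leaving at most $1+2\ell B\le B^5$. The total is at most $B^{5\cdot2^k}$.

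(b) We prove more, by induction on $n$. Take affine subspaces $\R^n=H_0\supseteq\dots\supseteq H_s$, possibly empty, and $q$ of degree at most $2$. We claim there is a CAD with at most two sections in each stack, in which each $H_j$ is a union of cells and $q$ is sign-invariant on the cells in $H_s$. The case $n=0$ is trivial. Let $H_j'$ be the projection of $H_j$ to $\R^{n-1}$.

If some $H_j\neq H_j'\times\R$, the first such $H_j$ lies in the graph of an affine function $a$. Apply induction to the projected chain and $q|_{x_n=a}$, and use $a$ as the only section. Otherwise write $q=q_2x_n^2+q_1x_n+q_0$. If $q_2\neq0$, apply induction to the projected chain and $q_1^2-4q_2q_0$, and use the real roots of $q$ as sections over $H_s'$. If $q_2=0$, append $H_s'\cap\{q_1=0\}$ to the projected chain and apply induction with $q_0$. Use $-q_0/q_1$ as the section over the cells of $H_s'$ on which $q_1\ne0$. \qed
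\end{proof}

The polynomials $R_j(x,x_j)$ have constant leading coefficient in $x_j$. So the systems of Theorem \ref{thm:Lower} have, for each of the first $\ell$ projections, an EC which is primitive and never nullified.

\subsection{Quantifier elimination with two quadratic ECs}

The difficulty of two quadrics is not peculiar to CAD. If we give up admissibility and the freedom of ordering, they can encode any QE problem.

\begin{theorem}
\label{thm:QE}
Let $g_1,\dots,g_s\in\mathbb Z[x]$ be non-zero, of total degree at most $2$, with $\nu$ terms altogether. In polynomial time we can construct integer polynomials $q_1,q_2$ of total degree $2$, in $x$ and at most $4\nu$ new variables $v,w$, such that over $\R$
\[
g_1=\dots=g_s=0\iff\forall v\,\exists w\,(q_1=0\land q_2=0).
\]
\end{theorem}

\begin{proof}
Write each term as a product $a_j(x)b_j(x)$ of two factors of degree at most $1$, and let $i(j)$ be the index of the polynomial containing it. Give each $g_i$ one extra term, with $a_j=1$ and $b_j=0$. Put
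\[
q_1=\sum_jv_jw_j,\qquad q_2=\sum_j\big(i(j)v_j+a_j\big)w_j+\sum_jb_jv_j.
\]
For fixed $x$ and $v$ the equations are linear in $w$. They are unsolvable exactly when $\sum b_jv_j\neq0$ and there is a real $t$ with $i(j)v_j+a_j=tv_j$ for all $j$. The extra terms exclude $t\in\{1,\dots,s\}$. Every other $t$ arises from exactly one $v$, namely $v_j=a_j/(t-i(j))$, and then
\[
\sum_jb_jv_j=\sum_{i=1}^s\frac{g_i(x)}{t-i}.
\]
So the quantified formula holds exactly when this rational function of $t$ is zero, that is, when every $g_i(x)=0$. \qed
\end{proof}

The standard device of naming intermediate results turns a quantifier free formula into an existentially quantified system of quadratic equations. The number of terms is linear in the number of atoms and of arithmetic and Boolean operations. Hence every prenex formula is equivalent to one whose matrix is two quadratic equations, at the cost of three more quantifier blocks and linearly many variables. Applied to the formulae of \cite{BD07}, this gives such formulae in $n$ variables, with integer coefficients of absolute value $O(n)$, which define $2^{2^{\Omega(n)}}$ isolated points of the line.

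\section{Discussion}
\label{SEC-Discussion}

We have seen that for admissible systems of non-linear ECs, other than a single quadric, the double exponent $n-\ell$ proposed in \cite{ED16} is correct up to an additive constant. This applies both to the number of cells and to the degree of the irreducible polynomials needed. Several questions remain.

\begin{itemize}
\item What is the right constant for two quadrics?
\end{itemize}
We spent thirteen variables on starting the composition, and did not try to minimise that number. The gap in (\ref{eq:Main}) means that the lower bound says nothing about the small values of $n$ for which CAD is run today.

\begin{itemize}
\item Does Theorem \ref{thm:Lower} hold with small coefficients, or for typical quadrics?
\end{itemize}
The construction uses widely separated scales, and we give no bound on the heights of the systems in $\mathcal U_0$ or on the measure of $\mathcal U$. The examples from Theorem \ref{thm:QE} have small coefficients, but we obtain only the double exponent $\Omega(n)$ for them, and only in orderings which follow the quantifiers.

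\begin{itemize}
\item Can a general linear change of variables help?
\end{itemize}
Our proof covers all orderings by making their flags of projection directions nearly coincide. It does not cover arbitrary linear coordinates. A pencil of quadrics has a normal form, so the answer for two quadrics may differ from that for three.

\end{document}
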